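# Prediction Loss Guidance Can Slow Decision-Focused Learning Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction loss guided decision-focused learning (Jeon et al. 2025) adds $\alpha$ times the unit prediction loss gradient to the unit decision loss gradient. The update never conflicts with the decision loss gradient, which suggests that guidance can do little harm. We determine how much harm it can do.

We consider pseudoconvex losses, which may be arbitrarily flat. The sharpness $S$ of the decision loss is the radius of its initial sublevel set divided by a lower bound $s$ on the radius of curvature of its level sets. Unguided normalized descent reaches a decision optimum in $O(S^2)$ steps. For every fixed $\alpha\in(0,1)$, large $S$ and any step sizes up to $s$, we construct two convex losses in dimension at most $S^4$ on which the guided method needs $e^{\Omega(\alpha S)}$ steps. The construction also covers decaying weights.

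For $\alpha\le 1/2$ and step size $s/16$, we prove the dimension-free upper bound $O(S^2e^{8\pi\alpha S})$, so the exponent has the right order. In the same regime, with $\alpha$ fixed, a strongly convex prediction loss with a nearby minimizer and condition number $Q\le S$ gives a worst case of $\Theta(QS^2)$ steps, attained by least squares.

## 1 Introduction

In decision-focused learning (DFL), a model with parameters $x$ predicts the unknown data of an optimization problem. A decision loss $\mathcal L_{dec}(x)$ scores the resulting decisions. Prediction-focused learning (PFL) minimizes a prediction loss $\mathcal L_{pred}(x)$ instead. We study the update that combines them,

$$
x_{k+1}=x_k-\eta_k\,(u_k+\alpha_k v_k),\qquad
u_k=\frac{\nabla\mathcal L_{dec}(x_k)}{\|\nabla\mathcal L_{dec}(x_k)\|},\quad
v_k=\frac{\nabla\mathcal L_{pred}(x_k)}{\|\nabla\mathcal L_{pred}(x_k)\|}.
\tag{1}
$$

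Jeon et al. (2025) proposed this direction for decision landscapes that are both flat and sharp. Their learning rate and their scalar rescaling of the direction are absorbed here into $\eta_k$.

They give two guarantees. For every weight $\alpha_k\le1$, the update does not conflict with $\nabla\mathcal L_{dec}$. For $\alpha_k\equiv1$, it approaches Pareto stationarity. Since every PFL solution is Pareto stationary, the second guarantee does not measure decision quality. The variant aimed at the decision optimum uses decaying weights $\alpha_k<1$, and for it the absence of conflict is the only guarantee.

It is natural to try to strengthen this guarantee to a bound on the time needed to reach the decision optimum. With $\alpha_k=1/2$, every step is within $30^\circ$ of the DFL step, and the deviation is the gradient direction of one fixed loss. One might expect at most a constant-factor slowdown when both losses are convex. We show that the slowdown can be exponential.

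Our contributions are the following. They concern the problem class of Section 3.1, in which unguided DFL takes $O(S^2)$ steps.

- For every fixed $\alpha\in(0,1)$, large $S$ and any step sizes $\eta_k\le s$, we construct two convex losses on which (1) stays far from the decision optimum for $e^{\Omega(\alpha S)}$ steps. Each loss alone is minimized in $O(S^2)$ steps.
- For $\alpha\le1/2$, step size $s/16$ and every pseudoconvex prediction loss, we prove the upper bound $O(S^2e^{8\pi\alpha S})$. In this regime the worst case is polynomial exactly when $\alpha=O(\ln S/S)$.
- For a strongly convex prediction loss with a nearby minimizer and condition number $Q$, fixed $\alpha\le 1/2$ and the same step size, we show that the worst case is $S^2\min\{Q,S\}$. This is tight up to constants for $Q\le S$, and up to a factor $\ln Q$ otherwise.
- For the sigmoid schedule of Jeon et al., we prove that the decision optimum is reached, and that the guided phase can pass without coming close to it.

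## 2 Related Works

**Decision-Focused Learning.** DFL trains a predictor through a downstream solver (Donti, Amos, and Kolter 2017; Wilder, Dilkina, and Tambe 2019). The closest work to ours is Jeon et al. (2025). Wang and Chen (2026) extend their approach with a fairness objective, again with Pareto stationarity as the optimization target. We know of no earlier upper or lower bound on the time that (1) needs to minimize the decision loss.

**Gradient Perturbing Methods.** MGDA (Désidéri 2012), PCGrad (Yu et al. 2020) and the auxiliary loss rule of Du et al. (2018) all remove conflicts between gradients. Hu, Ho, and Yu (2026) prove a general $O(1/\sqrt T)$ stationarity rate for convex combinations that conflict with no gradient. They also prove an $O(1/T)$ rate for a weighted sum of convex losses when all of them decrease. The update (1) with $\alpha_k<1$ protects only one loss, and we ask about that loss.

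For smooth strongly convex functions, a fixed relative gradient error below one costs only a constant factor (de Klerk, Glineur, and Taylor 2017). Such bounds depend on the condition number of the main loss and give nothing on very flat landscapes. Superiorization (Censor 2023) also perturbs a method by normalized gradients of a second objective, usually with summable weights.

**Nested Convex Sets and Margins.** The $O(S^2)$ baseline is the perceptron argument (Novikoff 1962), as used for normalized descent on quasiconvex functions (Hazan, Levy, and Shalev-Shwartz 2015). Manselli and Pucci (1991) and Gupta, Balakrishnan, and Ramdas (2021) study the length of unperturbed descent paths. Balasundaram, Mahendran, and Vaze (2026) prove a constraint violation lower bound for online projected gradient descent, where the cost may change in each round. Our perturbation comes from a single convex function.

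Our proofs draw on two older ideas. The first concerns sequences whose initial segments can be separated from the remaining points (James 1972). In Euclidean space their best margin decays logarithmically with their length (Kwapień and Pełczyński 1970; Forster et al. 2003). The second is the interpolation of ordered data by a convex function (Afriat 1967; Bolte and Pauwels 2022). What we add is that such sequences govern the running time of (1) from above and from below.

## 3 Methodology

We first define the problem class and explain how the prediction gradient can obstruct progress. We then state the results. The proofs are in Appendix A.

### 3.1 Problem Settings

Let $B(z,r)$ denote a closed Euclidean ball. The direction in (1) does not change when a loss is composed with a function of positive derivative. We therefore use assumptions with the same invariance.

**Definition 3.1 (Pseudoconvex and Round Losses).** A $C^1$ loss $\mathcal L$ on $\mathbb R^n$ is *pseudoconvex* if its sublevel sets are convex and all its stationary points are global minimizers. It is *$s$-round* if, at every nonstationary $x$,

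$$
B\Big(x-s\frac{\nabla\mathcal L(x)}{\|\nabla\mathcal L(x)\|},\,s\Big)\subseteq\{y:\mathcal L(y)\le\mathcal L(x)\}.
$$

Roundness limits how sharply the level sets bend and places no limit on flatness. For example, let $\mathcal L$ be convex with an $M$-Lipschitz gradient, and let $\|\nabla\mathcal L\|\ge Ms$ outside a nonempty target set $\{\mathcal L\le\ell\}$. Then $(\mathcal L-\ell)_+^2$ is $s$-round, and its minimizers form the target set.

**Definition 3.2 (Instances).** An *$(s,D)$-instance* consists of two pseudoconvex losses and a starting point $x_0$ such that $\mathcal L_{dec}$ is $s$-round and $\{\mathcal L_{dec}\le\mathcal L_{dec}(x_0)\}\subseteq B(0,D)$. Its *sharpness* is $S=D/s$, and we assume $S\ge2$.

Throughout, $0\le\alpha_k\le1$ and $0<\eta_k\le s$. We set $v_k=0$ if $\nabla\mathcal L_{pred}(x_k)=0$. The run stops at the first index $T$ for which $x_T$ minimizes $\mathcal L_{dec}$, with $T=\infty$ if there is none.

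### 3.2 How $\nabla\mathcal L_{pred}$ Can Obstruct $\nabla\mathcal L_{dec}$

**Proposition 3.3 (Descent and the Unguided Baseline).** On every $(s,D)$-instance, $\mathcal L_{dec}(x_k)$ is nonincreasing. If $k<T$ and $B(z,s)\subseteq\{\mathcal L_{dec}\le\mathcal L_{dec}(x_k)\}$, then

$$
\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\eta_ks+2\eta_k\alpha_k\langle v_k,z-x_k\rangle+\eta_k^2(1+\alpha_k)^2.
\tag{2}
$$

If $\alpha_k\equiv0$, then $\sum_{k<T}\eta_k\le4sS^2$. In particular, $T\le4S^2$ for $\eta_k\equiv s$.

Inequality (2) explains the results below. For a run with small steps to be slow, its future must lie ahead of $x_k$ in the direction $v_k$, on average by a margin of order $s/\alpha$. The prediction loss then increases along the run. Since its sublevel sets are convex, the past lies behind $x_k$ in the same direction.

Thus the prediction gradient separates the past from the future with margin about $s/\alpha$. In a ball of radius $D$, the longest sequences with this property have length $e^{\Theta(\alpha D/s)}$.

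### 3.3 Theoretical Analysis

Our main theorem realizes such a sequence as an exact trajectory of (1). We have not optimized the numerical constants.

**Theorem 3.4 (Exponential Lower Bound).** Let $1>\alpha_0\ge\dots\ge\alpha_K>0$ and $\eta_0,\dots,\eta_{K-1}\in(0,s]$. Put $\Lambda=10^{-6}\alpha_KS$, and suppose that

$$
\Lambda\ge2\ln S,\qquad \sum_{k<K}\eta_k\le D\,e^{\Lambda/2}.
$$

Then there is an $(s,D)$-instance of dimension at most $S^4$ with the following properties.

1. Both losses are convex and $s$-round and have Lipschitz gradients.
2. Normalized descent from $x_0$ with step size $s$ minimizes either loss alone within $4S^2$ steps.
3. Each of the guided iterates $x_0,\dots,x_K$ is at distance at least $D/2$ from every minimizer of $\mathcal L_{dec}$.

The convex losses in this theorem become extremely flat, so it measures failure by distance. If the losses are only required to be pseudoconvex, the failure also appears in the loss value, and adaptive step sizes do not prevent it.

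**Corollary 3.5 (Adaptive Step Sizes).** Let the weights and $\Lambda\ge 2\ln S$ be as in Theorem 3.4, and let $1\le K\le e^{\Lambda/2}$. Suppose a deterministic rule chooses $\eta_k\in(0,s]$ from the values and gradients of both losses at $x_0,\dots,x_k$. Then some $(s,D)$-instance satisfies properties 2 and 3 of Theorem 3.4, together with

$$
\min\mathcal L_{dec}=0,\qquad \mathcal L_{dec}(x_0)=1,\qquad \mathcal L_{dec}(x_K)=0.99.
$$

The next theorem shows that the exponent has the right order in every dimension.

**Theorem 3.6 (Dimension-Free Upper Bound).** Let $\alpha\in(0,1)$. If $\alpha_k\le\alpha$ and $\eta_k\le(1-\alpha)s/8$ for all $k$, then on every $(s,D)$-instance

$$
\sum_{k<T}\eta_k\le\frac{36\,sS^2}{1-\alpha}\exp\Big(\frac{4\pi\alpha S}{1-\alpha}\Big).
$$

Take a constant weight $\alpha\le1/2$ and $\eta_k\equiv s/16$. By Theorems 3.4 and 3.6, the worst-case value of $\ln T$ is $\Theta(\alpha S)$ once $\alpha S\ge2\cdot10^6\ln S$. Below that threshold, $T$ is polynomial in $S$.

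The two theorems also clarify the role of the decay used by Jeon et al. We count one step per epoch and write $k_*$ for their inflection point.

**Corollary 3.7 (Sigmoid Schedule).** Let $\alpha_k=(1+e^{k-k_*})^{-\kappa}$ with $k_*\ge0$ and $0<\kappa\le1$, and let $\eta_k\equiv s/16$. On every $(s,D)$-instance,

$$
T\le k_*+\kappa^{-1}\ln S+O(S^2).
$$

For all sufficiently large $S$, there is an instance with convex losses on which $x_k$ is at distance at least $D/2$ from every decision optimum whenever

$$
k\le\min\Big\{k_*+\frac{\ln S}{2\kappa},\ \exp\big(10^{-7}\sqrt S\big)\Big\}.
$$

Finally, we consider prediction losses with a benign landscape. Call $\mathcal L_{pred}$ *$Q$-conditioned* if it is $\mu$-strongly convex for some $\mu>0$, its gradient is $Q\mu$-Lipschitz, and its minimizer lies in $B(0,D)$.

**Theorem 3.8 (Strongly Convex Prediction Losses).** Let $\alpha_k\equiv\alpha\in(0,1/2]$, $\eta_k\equiv s/16$ and $Q\ge1$.

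1. On every $(s,D)$-instance with a $Q$-conditioned prediction loss, $T=O\big(S^2\min\{Q,\ S\ln(QS)\}\big)$.
2. If $\alpha S\ge4\cdot10^4$, there is such an instance, with a convex decision loss and a diagonal least-squares prediction loss, on which $T\ge S^2\min\{Q,\alpha S\}/8000$.

So a least-squares loss with condition number $S$ already raises the worst case from quadratic to cubic. Table 1 collects the bounds.

| Prediction loss used for guidance | Worst-case number of steps |
|---|---|
| None | $O(S^2)$ |
| $Q$-conditioned, $Q\le S$ | $\Theta(QS^2)$ |
| $Q$-conditioned, $Q>S$ | $\Omega(S^3)$ and $O(S^3\ln Q)$ |
| Convex or pseudoconvex | $e^{\Theta(S)}$ |

*Table 1: Steps needed to reach a decision optimum on $(s,D)$-instances, for step size $s/16$, a fixed weight $\alpha\in(0,1/2]$ and $S\to\infty$.*

Guidance can also help. Suppose $\mathcal L_{pred}=\|x-z\|^2$ and $B(z,s)$ consists of decision optima. With the parameters of Table 1, inequality (2) gives $\|x_{k+1}-z\|\le\|x_k-z\|-\alpha s/16$, so $T\le32S/\alpha$.

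## 4 Conclusion

The no-conflict property of prediction loss guided DFL cannot be strengthened to a running time comparable with that of unguided DFL, even for two convex losses. In our setting, a fixed guidance weight costs a factor of order $Q$ for moderately conditioned prediction losses, and an exponential factor for general convex ones. Once the weight has decayed to order $1/S$, the unguided bound returns.

These results have two main limitations. First, like the convergence theorem of Jeon et al., they treat the losses as abstract functions of the parameters. The hard instances need very large $S$, and we do not claim that they arise in standard benchmarks. The upper bounds need a pseudoconvex decision loss, which many combinatorial problems lack. Second, we analyze (1) with exact gradients and steps up to $s$. Momentum, Adam and longer steps are not covered. The sharp constant in the exponent also remains open.

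## Appendix A: Proofs for Theorems

We repeatedly use the following property of a $C^1$ function with convex sublevel sets:

$$
\mathcal L(y)\le\mathcal L(x)\quad\Longrightarrow\quad\langle\nabla\mathcal L(x),y-x\rangle\le0.
\tag{3}
$$

For $k<T$, define the *center* $c_k=x_k-su_k$ and the convex set

$$
C_k=\big\{z:B(z,s)\subseteq\{\mathcal L_{dec}\le\mathcal L_{dec}(x_k)\}\big\}.
$$

Roundness says that $c_k\in C_k$.

### A.1 Proposition 3.3

*Proof.* The vector $x_{k+1}-c_k=(s-\eta_k)u_k-\eta_k\alpha_kv_k$ has norm at most $s$, so the decision loss does not increase. Hence all iterates and centers lie in $B(0,D)$, and $c_j\in C_k$ for $k\le j<T$.

For $z\in C_k$, applying (3) to $z+su_k$ gives

$$
\langle u_k,x_k-z\rangle\ge s.
\tag{4}
$$

Expanding $\|x_{k+1}-z\|^2$ now gives (2). If $\alpha_k\equiv0$, fix $j<T$ and sum (2) over $k\le j$ with $z=c_j$. This gives $s\sum_{k\le j}\eta_k\le4D^2$. ∎

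### A.2 Theorem 3.4

We need two lemmas. The first turns a finite trajectory into a loss.

**Lemma A.1 (Interpolation).** Let $x_0,\dots,x_J\in B(0,D-3s)$ and unit vectors $u_0,\dots,u_J$ satisfy

$$
\langle u_k,x_k-x_j\rangle>\tfrac s2\|u_k-u_j\|^2\qquad(k<j).
\tag{5}
$$

Then there is a convex $s$-round loss $\mathcal L$ with Lipschitz gradient such that:

- each $\nabla\mathcal L(x_k)$ is a positive multiple of $u_k$;
- $\mathcal L(x_0)>\dots>\mathcal L(x_J)>\min\mathcal L$;
- $\{\mathcal L\le\mathcal L(x_0)\}\subseteq B(0,D)$, and all minimizers lie in $B(x_J,3s)$.

*Proof.* With $c_k=x_k-su_k$, condition (5) is equivalent to

$$
\langle u_k,c_j-c_k\rangle<0\qquad(k<j).
\tag{6}
$$

Put $c_{J+1}=c_J-\epsilon u_J$, where $\epsilon\in(0,s/2)$ is small enough that (6) also holds for $j=J+1$.

Let $f_{J+1}(y)=\|y-c_{J+1}\|^2$. For $k=J,\dots,0$, define

$$
f_k(y)=\max\{f_{k+1}(y),\ b_k+W_k\langle u_k,y-c_k\rangle\}.
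$$

Here $b_k>\max_{j\ge k}f_{k+1}(c_j)$, and $W_k>0$ is so large that the new affine piece is negative at every $c_j$ with $j>k$. Then $f_0$ equals the $k$-th affine piece near $c_k$, and it equals $f_{J+1}$ near $c_{J+1}$. Moreover, $b_0>\dots>b_J$.

Take one more maximum, with $W(\|y\|-D+3s/2)$, where $Ws/2>b_0$. This piece is negative at all the $c_k$. Convolve the result with a smooth radial probability density of sufficiently small support, and call the outcome $f$.

The function $f$ is smooth and convex. Its Hessian is bounded, because it is quadratic outside a compact set. It satisfies $f(c_k)=b_k$ and $\nabla f(c_k)=W_ku_k$ for $k\le J$, and its unique minimizer is $c_{J+1}$. Convolution does not decrease a convex function, so $\{f\le b_0\}\subseteq B(0,D-s)$.

Now define the convex function

$$
\mathcal L(x)=\min_{y\in B(x,s)}f(y).
$$

If $y$ attains this minimum, then $\mathcal L(x+h)\le f(y+h)$ for all $h$, with equality at $h=0$. Hence $\mathcal L$ is differentiable with $\nabla\mathcal L(x)=\nabla f(y)$. It inherits the quadratic upper bound of $f$, so its gradient is Lipschitz.

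If $\nabla f(y)\ne0$, optimality forces $y=x-s\nabla f(y)/\|\nabla f(y)\|$. Since $\mathcal L\le f(y)=\mathcal L(x)$ on $B(y,s)$, the loss is $s$-round.

At $x=x_k$, the point $c_k$ satisfies the optimality condition. Thus $\mathcal L(x_k)=b_k$ and $\nabla\mathcal L(x_k)=W_ku_k$. Finally, $\{\mathcal L\le b_0\}=\{f\le b_0\}+B(0,s)$, and the minimizers of $\mathcal L$ form $B(c_{J+1},s)$. ∎

For the rest of this subsection, rescale so that $D=2$ and $s=2/S$. The hypotheses of Theorem 3.4 imply

$$
s\le10^{-6},\qquad \Lambda\ge32,\qquad \Lambda s\le2\cdot10^{-6},\qquad e^{-\Lambda}\le s^2.
\tag{7}
$$

Let $N=\lceil s^{-4}\rceil$, and write $\mathbb A$ for the average over $l=1,\dots,N$. We work in $\mathbb C^N$ with the real inner product $\langle a,b\rangle=\mathbb A\,\mathrm{Re}(a_l\bar b_l)$. This is a Euclidean space of dimension $2N\le S^4$. We also use the norm $\|a\|_1=\mathbb A|a_l|$.

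The second lemma provides the curve that the run will follow.

**Lemma A.2 (A Helix That Separates Its Past from Its Future).** There are $\Omega\in[\sqrt\Lambda,\sqrt{3\Lambda}]$ and smooth curves $\gamma,p$ with the following properties, where $\tau=\gamma'$ and $\bar t=e^\Lambda/(4\Omega)$.

(a) The vectors $\gamma(t),\tau(t),p(t)$ have unit norm, and $\langle\tau(t),p(t)\rangle\ge1/\sqrt2$. Every coordinate of $\gamma(t)$ has modulus one.

(b) $\|\tau'\|,\|p'\|\le\Omega$ and $\|\tau'\|_1,\|p'\|_1\le1$.

(c) If $1/(100\Omega)\le t'-t\le\bar t$ and $\Gamma=\gamma(t')-\gamma(t)$, then

$$
\langle\tau(t),\Gamma\rangle\ge-s,\qquad\langle p(t),\Gamma\rangle=\langle p(t'),\Gamma\rangle\ge\frac1{400\Lambda}.
$$

(d) If $\bar t/4\le t'-t\le\bar t$, then $\|\gamma(t')-\gamma(t)\|\ge5/4$.

*Proof.* Let $\xi$ have density $1/(\Lambda\xi)$ on $[e^{-\Lambda},1]$. The sine integral $\mathrm{Si}(m)=\int_0^m\frac{\sin y}{y}\,dy$ satisfies $0.9\min\{m,1\}\le\mathrm{Si}(m)\le m$. Hence, for $0<m\le e^\Lambda/4$,

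$$
\mathbb E\sin(\xi m)=\frac{\mathrm{Si}(m)-\mathrm{Si}(e^{-\Lambda}m)}{\Lambda}\ge\frac{0.65\min\{m,1\}}{\Lambda},
$$

$$
\mathbb E\,\xi\sin(\xi m)=\frac{\cos(e^{-\Lambda}m)-\cos m}{\Lambda m}\ge-e^{-\Lambda}.
$$

If also $m\ge e^\Lambda/16$, then

$$
\mathbb E\cos(\xi m)=\frac1\Lambda\int_{e^{-\Lambda}m}^m\frac{\cos y}y\,dy\le\frac{\ln16+2}\Lambda\le\frac5\Lambda.
$$

Finally, $\mathbb E\xi^2=(1-e^{-2\Lambda})/(2\Lambda)$.

Draw independent copies $\xi_1,\dots,\xi_N$, and put $\varepsilon=s^{3/2}$. The four functions averaged above are bounded by one and are 1-Lipschitz in $m$. The interval $[0,e^\Lambda/4]$ has an $\varepsilon/3$-net with at most $e^{2\Lambda}$ points. By Hoeffding's inequality and (7), the probability that some empirical average deviates by more than $\varepsilon/3$ at some net point is at most

$$
8e^{2\Lambda}e^{-N\varepsilon^2/18}\le8e^{2\Lambda-1/(18s)}<1.
$$

So we may fix a sample for which all four averages are within $\varepsilon$ of their means on the whole interval.

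Put $\Omega=(\mathbb A\xi_l^2)^{-1/2}$, which lies in $[\sqrt\Lambda,\sqrt{3\Lambda}]$, and put $\omega_l=\Omega\xi_l$. Then $0<\omega_l\le\Omega$ and $\mathbb A\omega_l^2=1$. Define

$$
\gamma(t)_l=e^{\mathrm i\omega_lt},\qquad p(t)_l=\frac{\mathrm i(1+\omega_l)e^{\mathrm i\omega_lt}}Z,\qquad Z^2=\mathbb A(1+\omega_l)^2=2+2\mathbb A\omega_l\in[2,4].
$$

We have $\langle\tau,p\rangle=\|p'\|_1=Z/2$ and $\|\tau'\|_1=1$. Differentiation multiplies coordinate $l$ by $\mathrm i\omega_l$, so (a) and (b) follow.

For (c), put $m=\Omega(t'-t)\in[1/100,e^\Lambda/4]$. By (7),

$$
\langle\tau(t),\Gamma\rangle=\Omega\,\mathbb A\,\xi_l\sin(\xi_lm)\ge-2\Omega\varepsilon\ge-s,
$$

$$
\langle p(t),\Gamma\rangle=\langle p(t'),\Gamma\rangle=\frac{\mathbb A(1+\omega_l)\sin(\xi_lm)}Z\ge\frac12\Big(\frac{0.0065}\Lambda-\varepsilon-s\Big)\ge\frac1{400\Lambda}.
$$

For (d), we have $\|\Gamma\|^2=2-2\mathbb A\cos(\xi_lm)\ge2-10/\Lambda-2\varepsilon>25/16$. ∎

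*Proof of Theorem 3.4.* Extend the sequences by $\alpha_k=\alpha_K$ and $\eta_k=s$ for $k\ge K$. Put $\rho=32s$. By (7), $\Omega\rho\le1/200$.

**Step 1: the trajectory.** We maintain a position $t_k$ on the helix, a lagged weight $a_k$ and a tracking error $\zeta_k$. Start from $t_0=0$, $a_0=\alpha_0$ and $\zeta_0=0$. Define

$$
v_k=p(t_k),\qquad x_k=\gamma(t_k)-\rho a_kv_k+\zeta_k,\qquad d_k=\tau(t_k)-\zeta_k/\rho,
$$

$$
w_k=\sigma_kd_k+a_kv_k,\qquad u_k=-w_k,
$$

where $\sigma_k>0$ is chosen so that $\|w_k\|=1$. With $\ell_k=\eta_k\sigma_k$ and $r_k=\eta_k(a_k-\alpha_k)$, set

$$
t_{k+1}=t_k+\ell_k,\qquad a_{k+1}=a_k-r_k/\rho,
$$

$$
\zeta_{k+1}=\Big(1-\frac{\ell_k}\rho\Big)\zeta_k-\big[\gamma(t_{k+1})-\gamma(t_k)-\ell_k\tau(t_k)\big]+\rho a_{k+1}(v_{k+1}-v_k).
\tag{8}
$$

Substitution gives

$$
x_{k+1}-x_k=\ell_kd_k+r_kv_k=-\eta_k(u_k+\alpha_kv_k),
\tag{9}
$$

which is the update (1). Since $a_{k+1}$ is a convex combination of $a_k$ and $\alpha_k$, induction gives $\alpha_K\le\alpha_k\le a_k\le\alpha_0<1$. In particular, $r_k\ge0$.

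We claim that the construction is well defined and that

$$
\|\zeta_k\|\le2\Omega\rho^2,\qquad\|\zeta_k\|_1\le2\rho^2.
\tag{10}
$$

Assume (10) at index $k$. Then $\|d_k-\tau(t_k)\|\le0.01$, so $\langle d_k,v_k\rangle>0$. Hence $\sigma_k$ exists, is unique, and satisfies $\sigma_k\|d_k\|\le1\le\sigma_k\|d_k\|+a_k$. This gives

$$
(1-\alpha_0)/2\le\sigma_k\le2,\qquad\ell_k\le2s\le\rho.
$$

By (b), the last two terms of (8) together have Euclidean norm at most $2\Omega\rho\ell_k$, and $\|\cdot\|_1$-norm at most $2\rho\ell_k$. This proves (10) at index $k+1$.

The same estimates give $\|\zeta_{k+1}-\zeta_k\|\le4\Omega\rho\ell_k$. Therefore

$$
\|x_k-\gamma(t_k)\|\le2\rho,\qquad\|d_{k+1}-d_k\|\le5\Omega\ell_k,\qquad\|v_{k+1}-v_k\|\le\Omega\ell_k.
\tag{11}
$$

We have $t_K\le2\sum_{k<K}\eta_k\le4e^{\Lambda/2}\le\bar t/4$. Since $\sigma_k$ is bounded below, there is a first index $J$ with $t_J\ge\bar t/2$. It satisfies $J>K$ and $t_J\le\bar t$.

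We next prove that, for $0\le k<j\le J$,

$$
\langle w_k,x_j-x_k\rangle>\tfrac s2\|w_j-w_k\|^2,\qquad
\langle v_j,x_j-x_k\rangle>\tfrac s2\|v_j-v_k\|^2.
\tag{12}
$$

Write $m=t_j-t_k>0$ and $\Delta=a_k-a_j\in[0,1]$.

**Step 2: nearby iterates, $m\le1/(100\Omega)$.** For $k\le i\le j$, the vector $d_i$ is within $0.02$ of $\tau(t_k)$, and $v_i$ is within $0.01$ of $p(t_k)$. By (a), any two of these vectors have inner product at least $0.6$. Since $\sigma_i+a_i\ge1/1.01$, each $w_i$ has inner product at least $1/2$ with each of them.

Summing (9), with $\sum_{i=k}^{j-1}\ell_i=m$ and $\sum_{i=k}^{j-1} r_i=\rho\Delta$, gives

$$
\langle w_k,x_j-x_k\rangle\ge\frac{m+\rho\Delta}2,\qquad\langle v_j,x_j-x_k\rangle\ge\frac m2.
$$

The second inequality of (12) follows because $\frac s2\|v_j-v_k\|^2\le\frac s2\Omega^2m^2<m/2$.

For the first, write

$$
w_j-w_k=(\sigma_j-\sigma_k)d_k+R,\qquad R=\sigma_j(d_j-d_k)+a_jv_j-a_kv_k.
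$$

By (11), $\|R\|\le11\Omega m+\Delta\le2$. The vector $w_j+w_k$ is orthogonal to $w_j-w_k$, and $\langle d_k,w_j+w_k\rangle\ge1$. Hence $|\sigma_j-\sigma_k|\le2\|R\|$ and $\|w_j-w_k\|\le4\|R\|$. It follows that

$$
\tfrac s2\|w_j-w_k\|^2\le16s\|R\|\le176\,s\Omega m+16s\Delta<\frac{m+\rho\Delta}2.
$$

**Step 3: distant iterates, $m>1/(100\Omega)$.** Let $\Gamma=\gamma(t_j)-\gamma(t_k)$. By (11), $\|x_j-x_k-\Gamma\|\le4\rho$. Every coordinate of $\Gamma$ has modulus at most two, so (c) and (10) give

$$
\langle d_k,\Gamma\rangle\ge-s-2\|\zeta_k\|_1/\rho\ge-5\rho.
$$

Use $\sigma_k\le2$, $a_k\ge\alpha_K$ and $\alpha_K/(400\Lambda)=1250s$. We obtain

$$
\langle w_k,x_j-x_k\rangle\ge1250s-14\rho>2s,\qquad\langle v_j,x_j-x_k\rangle\ge1250s-4\rho>2s.
$$

Both right-hand sides in (12) are at most $2s$, so (12) holds.

**Step 4: the losses.** We have $\|x_k\|\le1+2\rho\le D-3s$. By (12), Lemma A.1 applies to $(x_k,u_k)$ for $k=0,\dots,J$, which gives $\mathcal L_{dec}$. It also applies to $(x_k,v_k)$ in the reverse order $k=J,\dots,0$, which gives $\mathcal L_{pred}$. By (9), the method (1) produces exactly these iterates.

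Property 1 holds by the lemma. Both sublevel sets at $x_0$ lie in $B(0,D)$, so Proposition 3.3, applied to each loss, gives property 2.

For $k\le K$ we have $\bar t/4\le t_J-t_k\le\bar t$. By (d), every decision optimum is at distance at least $5/4-4\rho-3s\ge1=D/2$ from $x_k$. This is property 3. ∎

### A.3 Corollary 3.5

*Proof.* In Step 1, the vectors $x_k,u_k,v_k$ are determined before $\eta_k$ is used. At each $k\le K$, report the gradients $u_k,v_k$, the decision loss value $1-k/(100K)$ and the prediction loss value $k+1$. For $k<K$, let the rule choose $\eta_k$. Since $\sum_{k<K}\eta_k\le Ks\le De^{\Lambda/2}$, the construction applies.

Along the run, the constructed decision loss strictly decreases and the constructed prediction loss strictly increases. We can therefore compose each with a $C^1$ function of positive derivative that matches the reported values and gradient norms. We choose the first of these functions so that $\min\mathcal L_{dec}=0$.

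Composition preserves sublevel sets, stationary points and gradient directions. Thus the new losses form an $(s,D)$-instance with properties 2 and 3, and the rule makes the same choices on it. ∎

### A.4 Theorem 3.6

We use Hilbert's inequality with Schur's constant (see Montgomery and Vaughan 1974). For real numbers $a_1,\dots,a_N$ and $b_1,\dots,b_N$,

$$
\Big|\sum_{i\ne j}\frac{a_ib_j}{j-i}\Big|\le\pi\Big(\sum_ia_i^2\Big)^{1/2}\Big(\sum_jb_j^2\Big)^{1/2}.
$$

Applying it to each coordinate and then using Cauchy–Schwarz extends it to inner products of vectors.

*Proof.* Put $H=8D^2/((1-\alpha)s)$ and $\delta=(1-\alpha)s/(2\alpha)$. Divide the indices $k<T$ into consecutive blocks, closing a block as soon as its step sizes sum to at least $H$. Let $A_1,\dots,A_N$ be any initial collection of complete blocks, and let $H_i=\sum_{k\in A_i}\eta_k\in[H,H+s)$.

For each block define the affine function

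$$
\psi_i(y)=\sum_{k\in A_i}\frac{\eta_k\alpha_k}{\alpha H_i}\langle v_k,y-x_k\rangle=\langle\phi_i,y\rangle-b_i.
$$

Its weights are nonnegative and sum to at most one, so $\|\phi_i\|\le1$ and $|b_i|\le D$. Let $q_i$ be an iterate of block $A_i$ with the least prediction loss.

*Later blocks lie ahead.* Let $j>i$, and let $z$ be the center belonging to $q_j$. Then $\|z-q_j\|=s$, and $z\in C_k$ for all $k\in A_i$. Sum (2) over $A_i$, using $\eta_k(1+\alpha_k)^2\le(1-\alpha)s/2$. This gives

$$
0\le4D^2+H_i\Big[-2(1-\alpha)s+\tfrac12(1-\alpha)s+2\alpha\psi_i(q_j)\Big].
$$

Since $4D^2/H_i\le(1-\alpha)s/2$, we obtain

$$
\psi_i(q_j)\ge\delta\qquad(j>i).
\tag{13}
$$

*Earlier blocks lie behind.* By (3), $\mathcal L_{pred}(y)\le\mathcal L_{pred}(q_i)$ implies $\psi_i(y)\le0$. Together with (13), this shows that $\mathcal L_{pred}(q_i)$ strictly increases with $i$. The same implication then gives $\psi_i(q_j)\le0$ for $j<i$.

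*Counting blocks.* The number $\psi_i(q_j)$ is the inner product of $(\phi_i,-b_i/D)$ and $(q_j,D)$. These vectors have norms at most $\sqrt2$ and $\sqrt2D$. Hilbert's inequality gives

$$
2\pi DN\ge\sum_{i\ne j}\frac{\psi_i(q_j)}{j-i}\ge\delta\sum_{m=1}^N\frac{N-m}m\ge\delta N(\ln N-1).
$$

Thus $N\le\exp\big(1+4\pi\alpha S/(1-\alpha)\big)$, which bounds the total number of complete blocks. Including a possible incomplete block, $\sum_{k<T}\eta_k\le(N+1)(H+s)$. The theorem follows from $H+s\le9sS^2/(1-\alpha)$ and $e+1\le4$. ∎

### A.5 Corollary 3.7

*Proof.* For $k\ge k_*+\kappa^{-1}\ln S$ we have $\alpha_k\le1/S$. By Proposition 3.3, restarting at any iterate again gives an $(s,D)$-instance. Theorem 3.6 with $\alpha=1/S$ then bounds the remaining number of steps by $O(S^2)$.

For the lower bound, let $K$ be the integer part of the stated minimum. Then

$$
\alpha_K\ge\tfrac12e^{-\kappa(K-k_*)_+}\ge\frac1{2\sqrt S},
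$$

so $\Lambda\ge5\cdot10^{-7}\sqrt S$. For large $S$, both hypotheses of Theorem 3.4 hold. ∎

### A.6 Theorem 3.8

*Proof of part 1.* Let $x^\star$ minimize $\mathcal L_{pred}$. Put $f=(\mathcal L_{pred}-\mathcal L_{pred}(x^\star))/\mu$ and $G_k=\|\nabla f(x_k)\|$. Then $f$ is 1-strongly convex, $0\le f\le2QD^2$ on $B(0,D)$, and $G_k\ge\|x_k-x^\star\|$. Write $\eta=s/16$. The last term of (2) is at most $\eta s/4$.

**The bound $O(QS^2)$.** Fix a finite $J$ with $1\le J\le T$. Let $k_0$ be the last index below $J$ with $G_{k_0}<s/4$, or $k_0=-1$ if there is none.

For $0\le k\le k_0$, use $z=c_{k_0}$ in (2). By (3),

$$
\langle v_k,z-x_k\rangle\le\|z-x^\star\|\le5s/4.
$$

So each of these steps decreases $\|x_k-z\|^2$ by at least $\eta s/2$, and there are $O(S^2)$ of them.

For $k_0<k<J$, we compare $x_k$ with an average of its own future. Put $\lambda_k=\eta\alpha/G_k\le2\eta/s$ and $\nu_k=\lambda_k/64$. Starting from $y_J=x_{J-1}$ and $z_J=c_{J-1}$, define backwards

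$$
y_k=(1-\nu_k)y_{k+1}+\nu_kx_k,\qquad z_k=(1-\nu_k)z_{k+1}+\nu_kc_k.
$$

These points lie in $B(0,D)$ and satisfy $\|y_k-z_k\|\le s$ and $z_{k+1}\in C_k$.

We have $x_k-z_k=(1-\nu_k)(x_k-z_{k+1})+\nu_ksu_k$. By (4), this gives $\|x_k-z_k\|^2\ge(1-2\nu_k)\|x_k-z_{k+1}\|^2$. Consequently,

$$
\|x_k-z_{k+1}\|^2\le\|x_k-z_k\|^2+4\nu_k\|x_k-y_{k+1}\|^2+\eta s/8.
$$

Strong convexity, followed by convexity in the definition of $y_k$, gives

$$
\begin{aligned}
2\eta\alpha\langle v_k,z_{k+1}-x_k\rangle
&\le\eta s+2\lambda_k\big(f(y_{k+1})-f(x_k)\big)-\lambda_k\|x_k-y_{k+1}\|^2\\
&\le\eta s+128\big(f(y_{k+1})-f(y_k)\big)-\lambda_k\|x_k-y_{k+1}\|^2.
\end{aligned}
$$

Insert both estimates into (2) with $z=z_{k+1}$. Since $4\nu_k\le\lambda_k$,

$$
\|x_{k+1}-z_{k+1}\|^2\le\|x_k-z_k\|^2-\eta s/2+128\big(f(y_{k+1})-f(y_k)\big).
$$

Summing gives $(J-k_0-1)\eta s/2\le4D^2+256QD^2$. Hence $T=O(QS^2)$.

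**The bound $O(S^3\ln(QS))$.** Use the blocks of Section A.4 with $1/2$ as the upper bound on the weights. Then $\delta=s/2$, and each block has $O(S^2)$ steps.

By (13), for each $i<N$ some $k\in A_i$ satisfies $\langle v_k,q_{i+1}-x_k\rangle\ge\delta$. Convexity gives $G_k\ge f(x_k)/(2D)$. Therefore

$$
f(q_{i+1})\ge f(x_k)+\delta G_k+\frac{\delta^2}2\ge\Big(1+\frac1{4S}\Big)f(q_i)+\frac{s^2}8.
$$

Since $0\le f(q_i)\le2QD^2$, the number of blocks is $O(S\ln(QS))$. ∎

*Proof of part 2.* Rescale so that $D=4$. Then $s=4/S\le10^{-4}\alpha$. Put

$$
h=\frac1{16},\qquad\epsilon=100s^2\Big(\frac1Q+\frac s\alpha\Big),\qquad J=\lfloor1/\epsilon\rfloor.
$$

Write vectors in $\mathbb R\times\mathbb R^J$ as $x=(x^0,x')$, and let $\mathbf e_1,\dots,\mathbf e_J$ be the standard basis of the second factor. Take

$$
\mathcal L_{pred}(x)=Q(x^0)^2+\|x'\|^2.
$$

We construct centers $c_k=(1+k\epsilon,y_k)$ and unit vectors $w_k$ for $0\le k\le J$. Set $x_k=c_k-sw_k$ and $u_k=-w_k$, and let $v_k$ be the unit prediction gradient at $x_k$. Start from $y_0=0$ and $w_0=(1,0)$, and define

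$$
y_{k+1}=(1-s^2)y_k+s\beta_k\mathbf e_{k+1},\qquad
w_{k+1}=(1-h)w_k+h\alpha v_k+\frac{c_{k+1}-c_k}s.
$$

The vectors $y_k,w_k',v_k'$ lie in the span of $\mathbf e_1,\dots,\mathbf e_k$.

Suppose $\|y_k\|\le1$. For $\beta_k=0$, the vector $w_{k+1}$ would have norm at most $1-1/32+\epsilon/s+s<1$. So we can choose $\beta_k\in(0,1]$ to make it a unit vector. Then $\|y_{k+1}\|^2\le(1-s^2)^2+s^2\le1$, and the construction continues.

The recursion gives $x_{k+1}=x_k-hs(u_k+\alpha v_k)$, which is (1). It also gives $x_k^0\ge1/2$, $\|x_k'\|\le2$ and $\|x_k\|\le D-3s$. Therefore $v_k^0\ge1/5$ and $\|v_k'\|\le4/Q$. By induction, $w_k^0\ge\alpha/5$.

Let $P_k=\langle w_k',y_k\rangle$. Then $P_0=0$ and

$$
P_{k+1}=(1-s^2)\big[(1-h)P_k+h\alpha\langle v_k',y_k\rangle-s\|y_k\|^2\big]+s\beta_k^2.
$$

By induction, $P_k\le4\alpha/Q+16s$.

Now let $j=k+m\le J$ with $m\ge1$. The coordinates introduced after index $k$ are orthogonal to $w_k$, so

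$$
\langle w_k,c_j-c_k\rangle=m\epsilon w_k^0-\big(1-(1-s^2)^m\big)P_k\ge m\Big[\frac{\alpha\epsilon}5-s^2\Big(\frac{4\alpha}Q+16s\Big)\Big]>0.
$$

This is (6). Lemma A.1 gives a convex decision loss, forming an $(s,D)$-instance with $\mathcal L_{pred}$, on which $x_0,\dots,x_J$ are the iterates of (1). None of them is a minimizer, so

$$
T\ge J+1\ge\frac1\epsilon=\frac{S^2}{1600\,\big(1/Q+4/(\alpha S)\big)}\ge\frac{S^2\min\{Q,\alpha S\}}{8000}.\qquad\blacksquare
$$
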